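# A LAGRANGE MULTIPLIER RULE WITH INDEX FOR NONCONVEX SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider set-valued optimization problems in Banach spaces with a locally Lipschitz objective, a solid convex ordering cone, a cone constraint and a geometric constraint. Suppose that the problem is calm at a weak minimizer and that its set of Clarke multipliers has finite dimension $m$. We prove the following alternative for every continuous family of variations, of first or higher order. Either some multiplier leaves the Lagrangian without descent in the family, or, for some $1\le k\le m$, there is a compact set of multipliers of covering dimension at least $k$ whose descent sets all have nonzero reduced homology in degree $k-1$. The mappings and the geometric set need not be convex. Huang's multiplier rule is a special case with $m=0$. Every value of $k$ occurs, and the finiteness of $m$ cannot be dropped.

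**Key words:** *set-valued mapping, weak subgradient, Lagrange multiplier, descent set, covering dimension*

**Mathematics Subject Classification:** *90C46, 49J53, 49J35*

## 1 Introduction

Many multiplier rules for set-valued problems rest on convexity. Yang [21] proved one by means of a global weak subdifferential, and Taa [18] treated cone constraints under the Attouch–Brézis condition. Song [17] defined a local weak subdifferential through the contingent epiderivative. Huang [10] used the circatangent epiderivative instead, and obtained a rule in which neither the objective nor the geometric set is convex [10, Theorem 4.4]. That theorem requires both mappings to be locally Lipschitz and upper bounded at the solution, and the constraint mapping to be cone-convex. It also requires a surjectivity condition and a sequential condition called Assumption (A).

Nonconvex constraints are covered by other results. Clarke [5] obtained multipliers under calmness. Jourani and Thibault [12] gave regularity conditions for set-valued mappings, and Zheng and Ng [23] proved coderivative rules for closed multifunctions in Banach spaces. Sharper conclusions come from smaller subdifferentials, such as the limiting subdifferential (Mordukhovich [13]) and the Michel–Penot subdifferential (Ioffe [11], Ye [22]).

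These rules assert that a Lagrangian is stationary in a generalized sense. In a nonconvex problem, however, the Lagrangian may have descent directions for every multiplier. We show that optimality then restricts the shape of the descent sets, and links this shape to the size of the multiplier set. Assume that the objective is locally Lipschitz, the problem is calm, and the multiplier set has finite dimension $m$. Theorem 4.5 provides an integer $k\le m$ and a compact set of multipliers, of dimension at least $k$, whose descent sets have nonzero reduced homology in degree $k-1$. For $k=0$ the descent set is empty, and for $k=1$ it is disconnected. For a quadratic form, $k$ is the Morse index.

Theorem 4.5 contains [10, Theorem 4.4]. Indeed, the hypotheses of that theorem turn out to make the cone constraint locally redundant, whereas ours allow active constraints. The existence of multipliers under calmness is standard, and the new assertion is part (iv) of Theorem 4.5. In Example 4.9 it rejects a nonoptimal point which satisfies the Clarke, Michel–Penot and limiting rules.

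Several earlier ideas are close to ours. Index bounds for Hessians of Lagrangians are known for smooth problems [2]. Agrachev and Lerario [1] computed the homology of systems of quadratic inequalities from the indices of their linear combinations. Ricceri [15] proved minimax theorems for one real parameter and connected sublevel sets, which correspond to the case $m=1$ of our topological theorem. Vichery [20] introduced a homological subdifferential. For Lipschitz functions in finite dimensions it contains the limiting subdifferential, so it does not yield our conclusion.

Section 2 collects notation and tools. Section 3 proves the topological theorem that replaces convex separation. Section 4 contains the multiplier rule, its consequences and the examples.

## 2 Preliminaries

Let $X,Y,Z$ be real Banach spaces. Products carry the sum norm, and $B_Y,B_Z$ are closed unit balls. Let $C\subset Y$ be a closed convex cone with $C\ne Y$, and fix $c_0\in\operatorname{int}(C)$. Let $K\subset Z$ be a closed convex cone with positive dual cone $K^*$. Then
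$$d(z,-K)=\max\{\langle z^*,z\rangle: z^*\in K^*,\ \|z^*\|\le1\}.\tag{2.1}$$

We write $T(A,a)$, $T_c(A,a)$ and $N_c(A,a)$ for the contingent, Clarke tangent and Clarke normal cones. Thus $u\in T_c(A,a)$ means that, whenever $a_n\to a$ in $A$ and $t_n\downarrow0$, there are $u_n\to u$ with $a_n+t_nu_n\in A$. For a locally Lipschitz function $f$, the symbols $f^\circ$ and $\partial f$ denote Clarke's directional derivative and subdifferential [5].

For $F:X\rightrightarrows Y$, put $\operatorname{epi}(F)=\{(x,y):y\in F(x)+C\}$. The circatangent epiderivative $D_cF(\bar x,\bar y)$ is the mapping with graph $T_c(\operatorname{epi}(F),(\bar x,\bar y))$. We call $F$ locally Lipschitz at $\bar x$ if, for some $\eta>0$,
$$F(x)\subset F(x')+\eta\|x-x'\|B_Y\quad\text{for all }x,x'\text{ near }\bar x.$$
The same notions are used for $H:X\rightrightarrows Z$, with $K$ in place of $C$. We call $H$ $K$-convex if $\operatorname{epi}(H)$ is convex.

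**Definition 2.1** ([10]). The weak subdifferential $\partial F(\bar x,\bar y)$ consists of the bounded linear operators $T:X\to Y$ such that $v-T(u)\notin-\operatorname{int}(C)$ whenever $v\in D_cF(\bar x,\bar y)(u)$.

Let $\mathcal L$ be the set of operators $\langle x^*,\cdot\rangle c$ with $x^*\in X^*$ and $c\in\operatorname{int}(C)$. We use the scalarizing functional of [8],
$$\varphi(y)=\inf\{t\in\mathbb R:y\in tc_0-C\}.$$
It is continuous, sublinear and nondecreasing with respect to $C$. Moreover, $\varphi(y+tc_0)=\varphi(y)+t$, and $\varphi(y)<0$ exactly when $y\in-\operatorname{int}(C)$.

**Lemma 2.2.** *Let $F$ be locally Lipschitz at $\bar x$, let $\bar y\in F(\bar x)$, and put*
$$f(x)=\inf\{\varphi(y-\bar y):y\in F(x)\}.\tag{2.2}$$
*If $f(\bar x)=0$, then $f$ is Lipschitz near $\bar x$, and $\langle x^*,\cdot\rangle c_0\in\partial F(\bar x,\bar y)$ for every $x^*\in\partial f(\bar x)$.*

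*Proof.* The first assertion follows from the Lipschitz properties of $F$ and $\varphi$.

Let $v\in D_cF(\bar x,\bar y)(u)$, $x_n\to\bar x$ and $t_n\downarrow0$. Put $r_n=f(x_n)+t_n^2$. The points $(x_n,\bar y+r_nc_0)$ lie in $\operatorname{epi}(F)$ and tend to $(\bar x,\bar y)$. Hence there are $(u_n,v_n)\to(u,v)$ with
$$\bar y+r_nc_0+t_nv_n\in F(x_n+t_nu_n)+C.$$
Thus $f(x_n+t_nu_n)\le r_n+t_n\varphi(v_n)$, and so $f^\circ(\bar x;u)\le\varphi(v)$. For $x^*\in\partial f(\bar x)$ this gives $\varphi(v-\langle x^*,u\rangle c_0)\ge0$. □

**Lemma 2.3** ([7]). *Let $P$ be a nonempty weak\* compact convex subset of a dual space, and let $A$ be a convex set. Let $g:P\times A\to\mathbb R$ be weak\* continuous and affine in the first variable, and convex in the second. If $\max_{p\in P}g(p,a)\ge0$ for all $a\in A$, then some $p\in P$ satisfies $g(p,a)\ge0$ for all $a\in A$.*

All chains have rational coefficients. The support of a singular chain $b$ is denoted by $|b|$, and $\widetilde{\mathrm H}_j$ denotes reduced singular homology. In particular, $\widetilde{\mathrm H}_{-1}(A)\neq0$ exactly when $A=\emptyset$. Likewise, $\widetilde{\mathrm H}_0(A)\ne0$ exactly when $A$ has more than one path component. We use three facts from [14].

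- **Small simplices.** The singular simplices lying in members of an open cover generate a subcomplex with the same homology as the whole space. Iterated barycentric subdivision moves any chain into this subcomplex.
- **Acyclic carriers.** Assign to each such simplex an acyclic subcomplex of a fixed simplicial complex, monotonically with respect to faces. Then there is an augmentation-preserving chain map sending each simplex to a chain of its assigned subcomplex.
- **Hopf's formula.** For a chain map of a finite simplicial complex to itself, the alternating sums of the traces on chains and on homology agree.

For a compact metric space $E$, $\dim E$ is the covering dimension [6], with $\dim\emptyset=-1$. Thus $\dim E\le k-1$ means that every finite open cover $(U_i)$ has an open shrinking $O_i\subset U_i$ which covers $E$ and has each point in at most $k$ members. For a finite-dimensional compact convex set this is the usual dimension.

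## 3 Existence of Descent Sets with Nonzero Homology

The following theorem requires no convexity in the variable $\omega$.

**Theorem 3.1.** *Let $P\subset\mathbb R^m$ be nonempty, compact and convex, and let $W$ be a Hausdorff space. Let $\ell:P\times W\to\mathbb R$ be continuous and concave in its first variable, and suppose that*
$$\max_{p\in P}\ell(p,\omega)\ge0\quad\text{for all }\omega\in W.\tag{3.1}$$
*Put $W_p=\{\omega\in W:\ell(p,\omega)<0\}$. Then there exist $k\in\{0,\dots,m\}$ and a compact set $E\subset P$ such that*
$$\dim E\ge k\qquad\text{and}\qquad\widetilde{\mathrm H}_{k-1}(W_p)\ne0\quad\text{for all }p\in E.$$

*Proof.* Suppose that the conclusion is false. Then, for $0\le k\le m$, every compact subset of
$$P_k=\{p\in P:\widetilde{\mathrm H}_{k-1}(W_p)\neq0\}$$
has dimension at most $k-1$. In this proof, open sets are relative to $P$, and $\partial$ is the boundary operator of an augmented chain complex.

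The nerve of a finite open cover $\mathcal U=(U_i)$ of $P$ consists of the nonempty index sets $\sigma$ with $U_\sigma:=\bigcap_{i\in\sigma}U_i\ne\emptyset$. Let $\mathsf C(\mathcal U)$ be its oriented chain complex. A *$j$-selection over $\mathcal U$* is an augmentation-preserving chain map $\gamma$, from the chains of the $j$-skeleton of the nerve to the singular chains of $W$, such that
$$|\gamma(\sigma)|\subset W_p\quad\text{for all }p\in U_\sigma\tag{3.2}$$
and all simplices $\sigma$ of dimension at most $j$. The identity of $\mathbb Q$ is a $(-1)$-selection over $\{P\}$.

*Step 1. If $0\le k\le m$ and a $(k-1)$-selection exists, then a $k$-selection exists.*

Let $\gamma$ be a $(k-1)$-selection over $\mathcal U$. For a $k$-simplex $\sigma$ and $p\in U_\sigma$, the chain $\gamma(\partial\sigma)$ is a reduced cycle in $W_p$. Let $G_\sigma$ be the set of those $p\in U_\sigma$ for which it bounds in $W_p$. Then $G_\sigma$ is the union of the sets
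$$\{p\in U_\sigma:|b|\subset W_p\},\qquad\text{where }\partial b=\gamma(\partial\sigma).\tag{3.3}$$
These sets are open, because $|b|$ is compact and $\ell$ is continuous.

Choose an open cover $(U_i')$ with $\operatorname{cl}(U_i')\subset U_i$, and put
$$E=\bigcup_\sigma\Big(\bigcap_{i\in\sigma}\operatorname{cl}(U_i')\setminus G_\sigma\Big),$$
where $\sigma$ runs over the $k$-simplices. This is a compact subset of $P_k$, so $\dim E\le k-1$. Hence $E$ is covered by relatively open sets $E_i\subset U_i'\cap E$, with each point in at most $k$ of them.

The sets $V_i=U_i'\setminus(E\setminus E_i)$ form an open cover of $P$, and $V_i\cap E=E_i$. For each $k$-simplex $\sigma$, the set $V_\sigma$ therefore misses $E$. By the definition of $E$, it follows that $V_\sigma\subset G_\sigma$.

Choose an open cover $(V_i')$ with $\operatorname{cl}(V_i')\subset V_i$. For each $k$-simplex $\sigma$, the open sets (3.3) cover the compact set $\bigcap_{i\in\sigma}\operatorname{cl}(V_i')$. Let $\delta>0$ be a common Lebesgue number for these finitely many covers. Take a finite open cover $\mathcal O=(O_a)$ of $P$ by sets of diameter less than $\delta$, with $O_a\subset V'_{\lambda(a)}$ for some index map $\lambda$. This map induces a chain map $\lambda_\#:\mathsf C(\mathcal O)\to\mathsf C(\mathcal U)$, and $\gamma'=\gamma\lambda_\#$ is a $(k-1)$-selection over $\mathcal O$.

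Fix an orientation of each $k$-simplex $\tau$ of $\mathcal O$. If $\lambda_\#\tau=0$, put $\gamma'(\tau)=0$. Otherwise $\sigma=\lambda_\#\tau$ is an oriented $k$-simplex, and $O_\tau$ is a subset of $V'_\sigma$ of diameter less than $\delta$. So there is a chain $b$ with $\partial b=\gamma(\partial\sigma)$ and $|b|\subset W_p$ for all $p\in O_\tau$. Put $\gamma'(\tau)=b$. In both cases $\partial\gamma'(\tau)=\gamma'(\partial\tau)$, and hence $\gamma'$ is a $k$-selection.

*Step 2. Construction of a map back to $P$.*

By Step 1 there is an $m$-selection $\gamma$ over some cover $\mathcal U$. Since $\dim P\le m$, there is an open cover $\mathcal V=(V_i)$ with $\operatorname{cl}(V_i)\subset U_i$ whose nerve has dimension at most $m$. Thus $\gamma$ is defined on all of $\mathsf C(\mathcal V)$. By (3.2) and compactness, there is $\varepsilon>0$ such that
$$\ell(p,\omega)\le-\varepsilon\quad\text{for all }p\in V_\sigma,\ \omega\in|\gamma(\sigma)|$$
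and every simplex $\sigma$ of $\mathcal V$.

The union $A$ of these supports is a compact Hausdorff space. By (3.1), it is covered by finitely many open sets $\{\omega:\ell(p_j,\omega)>-\varepsilon\}$ with $p_j\in P$. Take a subordinate partition of unity $(\alpha_j)$ on $A$, and put $\rho(\omega)=\sum_j\alpha_j(\omega)p_j$. Then $\rho:A\to P$ is continuous, and concavity gives $\ell(\rho(\omega),\omega)>-\varepsilon$. Consequently
$$\rho(|\gamma(\sigma)|)\cap V_\sigma=\emptyset\quad\text{for every simplex }\sigma\text{ of }\mathcal V.\tag{3.4}$$

*Step 3. A trace computation.*

Let $\mathsf S$ be the complex generated by the singular simplices of $P$ that lie in a member of $\mathcal V$. Since $P$ is convex, $\mathsf S$ has the homology of a point. To each such simplex $s$ assign the subcomplex
$$\mathcal N(s)=\{\sigma:V_\sigma\cap|s|\ne\emptyset\}$$
of the nerve. If $|s|\subset V_i$, then $\mathcal N(s)$ is a cone with apex $i$, and so it is acyclic. Also $\mathcal N(s')\subset\mathcal N(s)$ for each face $s'$ of $s$. Hence there is an augmentation-preserving chain map $\theta:\mathsf S\to\mathsf C(\mathcal V)$ such that $\theta(s)$ is a chain of $\mathcal N(s)$.

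Let $\mathrm{sd}$ denote barycentric subdivision. For large $n$, the chain map
$$\psi=\theta\circ\mathrm{sd}^n\circ\rho_\#\circ\gamma:\mathsf C(\mathcal V)\to\mathsf C(\mathcal V)$$
is defined. By (3.4), every singular simplex in $\mathrm{sd}^n\rho_\#\gamma(\sigma)$ misses $V_\sigma$. Therefore $\sigma$ does not occur in $\psi(\sigma)$, and $\psi$ has trace zero on chains in every degree $j\ge0$.

On the other hand, $\psi$ factors through $\mathsf S$, so it induces zero on homology in positive degrees. On unreduced homology in degree zero it has the form $a\mapsto e(a)a_0$, where $e$ is the augmentation and $e(a_0)=1$. This map has trace one, which contradicts Hopf's formula. □

**Remark 3.2.** Extension over skeleta, with a refinement of the cover at each stage, is a familiar method in selection theory; see [19]. Step 3 follows the chain-level approach to Lefschetz fixed point theorems; see [3]. The point of Step 1 is that the homology of $W_p$ need not vanish everywhere, because an obstruction carried by a set of small dimension can be avoided.

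## 4 Lagrange Multiplier Rule with Index

Let $F:X\rightrightarrows Y$, $H:X\rightrightarrows Z$ and $\Omega\subset X$. We study the problem
$$(\mathrm{SOP})\qquad\min F(x)\quad\text{s.t.}\quad H(x)\cap(-K)\ne\emptyset,\quad x\in\Omega.$$
Fix $\bar x\in\Omega$, $\bar y\in F(\bar x)$ and $\bar z\in H(\bar x)\cap(-K)$. Let $f$ be given by (2.2), and put
$$\Sigma=\{(x,z):x\in\Omega,\ z\in H(x)+K\},\qquad\bar s=(\bar x,\bar z).$$

**Definition 4.1.** The pair $(\bar x,\bar y)$ is a *local weak minimizer* of (SOP) if $(F(x)-\bar y)\cap(-\operatorname{int}(C))=\emptyset$ for all feasible $x$ near $\bar x$. Equivalently, $f(x)\ge0$ for these $x$.

Our hypothesis is calmness, written as an exact penalty condition.

**Assumption (C).** There is $\kappa\ge0$ such that
$$f(x)+\kappa\,d(z,-K)\ge0\quad\text{for all }(x,z)\in\Sigma\text{ near }\bar s.\tag{4.1}$$

It implies $f(\bar x)=0$. For comparison, [10, Theorem 4.4] assumes both
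$$T_c(-K,\bar z)-D_cH(\bar x,\bar z)(T_c(\Omega,\bar x))=Z\tag{4.2}$$
and the following condition.

**Assumption (A)** ([10]). Let $t_n\downarrow0$ and $(u_n,w_n)\to(u,w)$, where $w\in T_c(-K,\bar z)$ and $\bar s+t_n(u_n,w_n)\in\Sigma$. Then, along a subsequence, there are $\tilde w_n\to w$ with $\bar z+t_n\tilde w_n\in(H(\bar x+t_nu_n)+K)\cap(-K)$.

**Lemma 4.2.** *Let $H$ be locally Lipschitz at $\bar x$. If $u\in T_c(\Omega,\bar x)$ and $w\in D_cH(\bar x,\bar z)(u)$, then $(u,w)\in T_c(\Sigma,\bar s)$.*

*Proof.* Let $(x_n,z_n)\to\bar s$ in $\Sigma$ and $t_n\downarrow0$. Choose $u_n\to u$ with $x_n+t_nu_n\in\Omega$, and $(u_n',w_n')\to(u,w)$ with $z_n+t_nw_n'\in H(x_n+t_nu_n')+K$. For large $n$, the Lipschitz property gives $w_n$ with $\|w_n-w_n'\|\le\eta\|u_n-u_n'\|$ and $z_n+t_nw_n\in H(x_n+t_nu_n)+K$. □

**Proposition 4.3.** *Let $(\bar x,\bar y)$ be a local weak minimizer of (SOP).*

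(a) *If Assumption (A) holds, then $x$ is feasible for every $(x,z)\in\Sigma$ near $\bar s$. Hence Assumption (C) holds with $\kappa=0$.*

(b) *Let $F$ and $H$ be locally Lipschitz at $\bar x$, let $\Omega$ and $\operatorname{epi}(H)$ be closed, and let (4.2) hold. Suppose that $B_Z\subset Q-K$ for some compact set $Q$, as is the case if $\dim Z<\infty$ or $\operatorname{int}(K)\ne\emptyset$. Then Assumption (C) holds.*

Part (b) is a regularity result of a known type (compare [12]). We prove it for completeness.

*Proof.* (a) Otherwise there are $s_n=(x_n,z_n)\to\bar s$ in $\Sigma$ with every $x_n$ infeasible. After passing to a subsequence, $t_n=\|s_n-\bar s\|^{1/2}$ decreases to $0$. Since $(s_n-\bar s)/t_n\to(0,0)$, Assumption (A) shows that $H(x_n)+K$ meets $-K$ for some $n$. Then $H(x_n)$ meets $-K$, a contradiction.

(b) Put $g(x,z)=d(z,-K)$ and $\Sigma_0=\{s\in\Sigma:g(s)=0\}$. The function $f$ is Lipschitz near $\bar x$ and nonnegative at nearby feasible points. It therefore suffices to find $\mu$ such that $d(s,\Sigma_0)\le\mu g(s)$ for $s\in\Sigma$ near $\bar s$.

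If there is no such $\mu$, take $s_n\to\bar s$ in $\Sigma$ with $d(s_n,\Sigma_0)>ng(s_n)$. Ekeland's principle gives $s_n'=(x_n',z_n')\in\Sigma$ which minimizes $g+n^{-1}\|\cdot-s_n'\|$ on $\Sigma$ and satisfies $\|s_n'-s_n\|\le ng(s_n)$. Thus $s_n'\to\bar s$ and $z_n'\notin-K$.

By exact penalization [5, Proposition 2.4.3] and the sum rule, there is a subgradient $z_n^*$ of $d(\cdot,-K)$ at $z_n'$ such that
$$\langle z_n^*,w\rangle+n^{-1}\|(u,w)\|+2d_\Sigma^\circ(s_n';(u,w))\ge0\quad\text{for all }(u,w),$$
where $d_\Sigma=d(\cdot,\Sigma)$. By (2.1), we have $z_n^*\in K^*$, $\|z_n^*\|=1$ and $\langle z_n^*,z_n'\rangle>0$.

Let $z^*$ be a weak\* cluster point of $(z_n^*)$. The inclusion $B_Z\subset Q-K$ gives $\max_Qz_n^*\ge1$. Bounded weak\* convergent nets converge uniformly on $Q$, so $z^*\ne0$.

Since $z^*\in K^*$ and $\langle z^*,\bar z\rangle\ge0$, the functional $z^*$ is nonpositive on $T_c(-K,\bar z)$. Upper semicontinuity of $d_\Sigma^\circ$ gives $\langle z^*,w\rangle\ge0$ for all $(u,w)\in T_c(\Sigma,\bar s)$. By Lemma 4.2 and (4.2), $z^*$ is nonpositive on $Z$, a contradiction. □

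If $H$ is locally Lipschitz, part (a) says that Assumption (A) makes every point of $\Omega$ near $\bar x$ feasible.

**Definition 4.4.** A pair $(v,w)\in Y\times Z$ is a *variation* if there are $t_n\downarrow0$, $(x_n,z_n)\to\bar s$ in $\Sigma$, $y_n\in F(x_n)+C$ and $q_n\in K$ such that
$$\frac{y_n-\bar y}{t_n}\to v,\qquad\frac{z_n+q_n}{t_n}\to w.$$
A *family of variations* is a continuous map $\omega\mapsto(v(\omega),w(\omega))$ on a Hausdorff space $W$ whose values are variations. Its *descent set* for $z^*\in Z^*$ is
$$W(z^*)=\{\omega\in W:v(\omega)+\langle z^*,w(\omega)\rangle c_0\in-\operatorname{int}(C)\}.$$

The basic example is the *first-order family*. Here $W$ is the contingent cone at $(\bar x,\bar y,\bar z)$ to
$$\{(x,y,z):(x,z)\in\Sigma,\ y\in F(x)+C\},$$
the map is $(u,v,w)\mapsto(v,w)$, and one takes $q_n=-\bar z$. Definition 4.4 imposes no rate on $x_n\to\bar x$, so it also covers variations of higher order.

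When $F$ is locally Lipschitz at $\bar x$ and Assumption (C) holds, define the multiplier set
$$M=\left\{z^*\in K^*:\ \begin{array}{l}\|z^*\|\le\kappa,\quad\langle z^*,\bar z\rangle=0,\\ f^\circ(\bar x;u)+\langle z^*,w\rangle\ge0\ \text{ for all }(u,w)\in T_c(\Sigma,\bar s)\end{array}\right\}.$$
It is convex and weak\* compact.

**Theorem 4.5.** *Let $F$ be locally Lipschitz at $\bar x$, and let Assumption (C) hold. Then $M\ne\emptyset$. For each $z^*\in M$, with $\Lambda=\langle z^*,\cdot\rangle c_0$, the following hold.*

(i) *$\Lambda(K)\subset C$ and $\Lambda(\bar z)=0$.*

(ii) *There is $x^*\in X^*$ such that $\langle x^*,\cdot\rangle c_0\in\partial F(\bar x,\bar y)$ and $-(x^*,z^*)\in N_c(\Sigma,\bar s)$.*

(iii) *If $H$ is $K$-convex and locally Lipschitz at $\bar x$, then*
$$0\in\partial F(\bar x,\bar y)+\partial(\Lambda\circ H)(\bar x,\Lambda(\bar z))\cap\mathcal L+\{\langle\xi,\cdot\rangle c_0:\xi\in N_c(\Omega,\bar x)\}.$$

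*If, in addition, $M$ has finite dimension $m$, then:*

(iv) *For every family of variations there exist $k\in\{0,\dots,m\}$ and a compact set $E\subset M$ such that*
$$\dim E\ge k\qquad\text{and}\qquad\widetilde{\mathrm H}_{k-1}(W(z^*))\ne0\quad\text{for all }z^*\in E.$$

*Proof.* We first show that, for every variation $(v,w)$,
$$\varphi(v)+\langle z^*,w\rangle\ge0\quad\text{for some }z^*\in M.\tag{4.3}$$
Take sequences as in Definition 4.4, and note that $q_n\to-\bar z$. Let $(u,w')\in T_c(\Sigma,\bar s)$ and $\lambda\in\mathbb R$. There are $(u_n,w_n')\to(u,w')$ with $(x_n+t_nu_n,z_n+t_nw_n')\in\Sigma$. Since $f(x_n)\le\varphi(y_n-\bar y)$, we have
$$\limsup_n\,t_n^{-1}f(x_n+t_nu_n)\le\varphi(v)+f^\circ(\bar x;u).$$

For large $n$, $(1-\lambda t_n)q_n\in K$. By (2.1), adding an element of $K$ does not decrease the distance to $-K$. Hence
$$t_n^{-1}d(z_n+t_nw_n',-K)\le d\Big(\frac{z_n+q_n}{t_n}+w_n'-\lambda q_n,\,-K\Big)\longrightarrow d(w+w'+\lambda\bar z,-K).$$
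Together with (4.1), these estimates give
$$\varphi(v)+f^\circ(\bar x;u)+\kappa\,d(w+w'+\lambda\bar z,-K)\ge0.$$

By (2.1) and Lemma 2.3, a single $z^*\in K^*$ with $\|z^*\|\le\kappa$ satisfies
$$\big[\varphi(v)+\langle z^*,w\rangle\big]+\big[f^\circ(\bar x;u)+\langle z^*,w'\rangle+\lambda\langle z^*,\bar z\rangle\big]\ge0$$
for all $(u,w',\lambda)\in T_c(\Sigma,\bar s)\times\mathbb R$. The second bracket is positively homogeneous on this cone, so it is nonnegative there. This means that $z^*\in M$. Taking $(u,w',\lambda)=0$ proves (4.3). Since $(0,0)$ is a variation, $M\ne\emptyset$.

Now let $z^*\in M$ be arbitrary. Statement (i) is immediate. Since $f^\circ(\bar x;\cdot)$ is the support function of $\partial f(\bar x)$, Lemma 2.3 gives $x^*\in\partial f(\bar x)$ with
$$\langle x^*,u\rangle+\langle z^*,w\rangle\ge0\quad\text{for all }(u,w)\in T_c(\Sigma,\bar s).\tag{4.4}$$
With Lemma 2.2, this proves (ii).

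For (iii), put $h(x)=\inf\{\langle z^*,z\rangle:z\in H(x)\}$. Let $u\in T_c(\Omega,\bar x)$ and $z\in H(\bar x+u)$. Convexity of $\operatorname{epi}(H)$ gives $z-\bar z\in D_cH(\bar x,\bar z)(u)$. By Lemma 4.2 and (4.4),
$$\langle x^*,u\rangle+h(\bar x+u)\ge0\quad\text{for all }u\in T_c(\Omega,\bar x).$$
Since $h(\bar x)\le\langle z^*,\bar z\rangle=0$, it follows that $h(\bar x)=0$. The function $h$ is convex and Lipschitz near $\bar x$, and $u=0$ minimizes the left side on the convex cone $T_c(\Omega,\bar x)$. Hence
$$x^*+x_1^*+x_2^*=0\quad\text{for some }x_1^*\in\partial h(\bar x),\ x_2^*\in N_c(\Omega,\bar x).$$
The function (2.2) associated with $\Lambda\circ H$ at $(\bar x,0)$ is $h$. So Lemma 2.2 gives $\langle x_1^*,\cdot\rangle c_0\in\partial(\Lambda\circ H)(\bar x,0)\cap\mathcal L$, and (iii) follows.

For (iv), identify $M$ affinely with a compact convex subset of $\mathbb R^m$, and put
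$$\ell(z^*,\omega)=\varphi(v(\omega))+\langle z^*,w(\omega)\rangle.$$
This function is continuous and affine in $z^*$, and it satisfies (3.1) by (4.3). Moreover, $W(z^*)=\{\omega:\ell(z^*,\omega)<0\}$. Theorem 3.1 completes the proof. □

**Corollary 4.6.** *Let $F$ be locally Lipschitz at $\bar x$, let Assumption (C) hold, and let $M$ be finite-dimensional. Fix a family of variations. Suppose that the set of $z^*\in M$ for which $W(z^*)$ is nonempty and not acyclic contains no continuum with more than one point. Then some $z^*\in M$ satisfies*
$$v(\omega)+\langle z^*,w(\omega)\rangle c_0\notin-\operatorname{int}(C)\quad\text{for all }\omega\in W.$$

*Proof.* A compact metric space of positive dimension contains a continuum with more than one point [6]. Hence $k=0$ in Theorem 4.5(iv), and $W(z^*)=\emptyset$ for $z^*\in E$. □

For the first-order family, this is a multiplier rule on the whole contingent cone, in the spirit of Song's subdifferential [17].

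**Remark 4.7.** We compare Theorem 4.5 with earlier results.

(i) Under the hypotheses of [10, Theorem 4.4], Proposition 4.3(a) allows $\kappa=0$, so that $M=\{0\}$. Parts (i) and (iii) then give the conclusion of that theorem, without using (4.2) or the upper bounds. In the setting of Proposition 4.3(b), Assumption (A) is not needed, and convexity of $H$ is used only in part (iii).

(ii) In (4.3) the multiplier depends on the variation, as in Ben-Tal's second-order conditions [4]. Part (iv) describes what a fixed multiplier does on a whole family. If $W$ is convex and the family is affine, the descent sets are convex and so $k=0$. This is the situation covered by convex separation.

(iii) Let $Y=\mathbb R$, $C=\mathbb R_+$, $c_0=1$ and $\Omega=X$. Let $F=\{g\}$ and $H=\{h\}$ with $g,h$ of class $C^2$, and let $W$ be a finite-dimensional subspace of $\ker g'(\bar x)\cap\ker h'(\bar x)$. Taking $x_n=\bar x+\sqrt{2t_n}\,u$ shows that
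$$u\mapsto\big(g''(\bar x)(u,u),\,h''(\bar x)(u,u)\big)$$
is a family of variations on $W$. The negative set of a quadratic form of Morse index $j$ has the homotopy type of $S^{j-1}$, where $S^{-1}=\emptyset$. Thus (iv) gives a set of multipliers, of dimension at least $k$, at which the Hessian of the Lagrangian on $W$ has index exactly $k$. This smooth case is close to [1, 2]. Theorem 4.5 needs no quadratic structure.

In the examples below, $Y=\mathbb R$, $C=\mathbb R_+$, $c_0=1$, $F=\{g\}$, $H=\{h\}$ and $\bar x=0$. The first shows that part (iv) is sharp.

**Example 4.8.** Let $0\le j\le m$, and let $X=Z=\Omega=\mathbb R^m$ with the Euclidean norm. Write $x=(x',x'')\in\mathbb R^j\times\mathbb R^{m-j}$. Take $K=\{0\}$ and
$$g(x)=\|x''\|-\|x'\|,\qquad h(x)=x.$$
Assumption (C) holds with $\kappa=2$, and $M=\{p:\|p'\|\le1,\ \|p''\|\le1\}$ has dimension $m$.

Consider the family $u\mapsto(g(u),u)$ on $W=X$. For $p\in M$, shrinking $u''$ to zero is a deformation retraction of $W(p)$ onto $\{u':\langle p',u'\rangle<\|u'\|\}$. If $\|p'\|<1$, this set is $\mathbb R^j\setminus\{0\}$. If $\|p'\|=1$, it is the complement of a closed ray, which is contractible. So (iv) holds only with $k=j$. For $j=m$ we necessarily have $\dim E=k=m$.

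Now take $X=Z=\Omega=\ell^2$, $K=\{0\}$, $g(x)=-\|x\|$ and $h(x)=x$, with the same family. Then $M$ is the unit ball. Each descent set is the complement of the origin or of a closed ray in $\ell^2$, and hence is contractible. Thus the finite dimension of $M$ cannot be omitted.

**Example 4.9.** Let $X=\Omega=\mathbb R^3$, $Z=\mathbb R$, $K=\{0\}$ and
$$g(x)=|x_3|-\sqrt{x_1^2+x_2^2},\qquad h(x)=x_1.$$
Zero is a Fréchet subgradient of $g+h$ at $(t,0,0)$ for every $t>0$. It is therefore a limiting and a Clarke subgradient at the origin. It is also a Michel–Penot subgradient, because the Michel–Penot and Clarke subdifferentials of a positively homogeneous Lipschitz function agree at the origin. So all three multiplier rules hold at the origin with multiplier $1$.

If the origin were a local minimizer, Proposition 4.3(b) would make Theorem 4.5 applicable with $m\le1$. For the family $u\mapsto(g(u),u_1)$ on $\mathbb R^3$, some descent set would then be empty or disconnected. But for every $p\in\mathbb R$, the set $W(p)$ deformation retracts onto
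$$\Big\{(u_1,u_2):pu_1<\sqrt{u_1^2+u_2^2}\Big\}.$$
This is the complement of a pointed closed convex cone in the plane, so it is nonempty and path connected. Hence part (iv) rejects the origin.

The limiting rule therefore does not imply part (iv). Conversely, (iv) need not select a limiting multiplier. In Example 4.8 with $j\ge1$, limiting multipliers have $\|p'\|=1$, while those in $E$ have $\|p'\|<1$.

**Example 4.10.** For complementarity constraints, part (iv) becomes a sign condition. Let $X=\mathbb R^{2n}$ and
$$\Omega=\{(a,b)\in\mathbb R^n_+\times\mathbb R^n_+:a_ib_i=0\text{ for all }i\}.$$
Suppose that $g,h$ are $C^1$, that $\dim Z<\infty$, and that Assumption (C) holds. Use the family $u\mapsto(g'(0)u,h'(0)u)$ on $W=\Omega$, and write $(\mu,\nu)=g'(0)+h'(0)^*z^*$.

Shrink to zero all coordinates of $u$ whose coefficient in $(\mu,\nu)$ is nonnegative, and then normalize. This shows that $W(z^*)$ is homotopy equivalent to a join of $n$ discrete sets, the $i$-th having one point for each negative entry of $(\mu_i,\nu_i)$. The join is contractible if one of these sets is a singleton. Otherwise it is $S^{j-1}$, where $j$ is the number of pairs with two negative entries.

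Hence, for some $k$, there is a compact set of multipliers of dimension at least $k$ on which exactly $k$ pairs satisfy $\mu_i,\nu_i<0$ and all other pairs satisfy $\mu_i,\nu_i\ge0$. Here $k$ corresponds to the biactive index of critical point theory [16]. Sign conditions between strong and C-stationarity were obtained by Harder [9]. Theorem 4.5 ties the number of negative pairs to the dimension of the set of such multipliers.
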